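\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rco}{\mathcal{R}_{\rm co}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar{x}}
\newcommand{\ou}{\bar{u}}
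\newcommand{\onu}{\bar{\nu}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf EXACT RELAXATION AND EXISTENCE WITHOUT CONVEXITY\\ FOR CONTROLLED POLYHEDRAL SWEEPING PROCESSES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We ask when a controlled sweeping process over a convex polyhedron reaches the same points as its convexification, so that Mayer problems have solutions without convexity. For smooth nonlinear perturbations we show that a relaxed process can be made ordinary, with the same endpoint, at almost all times that satisfy two local regularity conditions. No constraint qualification and no structure of the contact set are assumed. For linear perturbations with a control polytope in general position, which is a generic property, the only obstruction is contact without force: bang-bang controls reach exactly the endpoints of the relaxed processes that satisfy strict complementarity almost everywhere. A finite test on the data then guarantees the full bang-bang principle. For a half-space and generic data the test is also necessary, and both outcomes occur on open sets of data. For state-independent perturbations we give a condition on an arbitrary compact control set that ensures exact relaxation over any polyhedron. Over non-obtuse polyhedra it is also necessary if the integral of the control is to be preserved. It follows that, for any polyhedron and any finite set of constant velocities, optimal controls exist after adding any constant drift outside a finite union of hyperplanes.}

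\section{Introduction and Problem Formulation}

We consider the Mayer problem $(P)$ of minimizing $\varphi(x(T))$ over the solutions of the controlled sweeping process
\begin{equation}\label{sweep}
\dot x(t)\in-N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\ \text{ a.e. on }[0,T],\qquad x(0)=x_0\in C.
\end{equation}
Here the controls are measurable, $U$ is compact, $N(x;C)$ is the normal cone of convex analysis, and
\begin{equation}\label{poly}
C=\big\{x\in\R^n\;\big|\;\la a_j,x\ra\le c_j,\ j=1,\dots,s\big\},\qquad a_j\ne0.
\end{equation}
The {\em relaxed problem} $(R)$ is obtained by replacing $g(x,u)$ with $\co g(x,U)$. We write $\RR$ and $\Rco$ for the sets of endpoints $x(T)$ in the two problems.

Colombo, Mordukhovich and Nguyen \cite{CMN} derived necessary optimality conditions for $(P)$ with an arbitrary compact set $U$, for minimizers whose control has bounded variation. They do not assume that $g(x,U)$ is convex. However, the existence theorem available to them \cite{ET} requires this convexity, and so do the later ones in \cite{CCMN,CZ}. Without convexity it is known that $\RR$ is dense in the compact set $\Rco$; see \cite{ET,Tol}. Hence $(P)$ has a solution for every continuous $\varphi$ if and only if the relaxation is {\em exact}, that is, $\RR=\Rco$. We know of no earlier result that gives this equality for sweeping processes with nonconvex velocity sets.

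For $C=\R^n$ and $g(x,u)=Ax+b(u)$ the equality always holds. This is the bang-bang principle of LaSalle \cite{LaS} and Neustadt \cite{Neu}. It rests on Lyapunov's convexity theorem, as do nonconvex existence theorems such as \cite{CC} and the versions with a unilateral constraint in \cite{AC,CM}. These arguments use the linear dependence of the state on the control, which the normal cone destroys. Rapid switching lifts the state off the faces of $C$ and creates new contacts, and the contact times of a trajectory may form a Cantor set of positive measure. In fact, the equality can fail even when $g(x,u)=u$ and $C$ is a quadrant.

Our aim is to determine what remains of the bang-bang principle. The answer depends on the constraints that are active but carry no force. They are counted by a {\em grazing index} $\kappa(t)$, which vanishes exactly when strict complementarity holds at time $t$. We prove the following.

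\begin{itemize}
\item {\em Smooth nonlinear $g$ and any compact $U$.} A relaxed process can be made ordinary, without moving its endpoint, at almost all of its regular times (Theorem~\ref{thm:nonlinear}). Regularity means that some relaxed velocity presses strictly against the current face and that a local linear adjoint system is nondegenerate.

\item {\em $g(x,u)=Ax+u$, with $\co U$ a polytope and the data in general position.} General position is generic for every $C$. Under it, each point of $\Rco$ is reached by a control that lies, at almost every time, in a face of $\co U$ of dimension $\kappa(t)$. Bang-bang controls reach exactly the endpoints of the relaxed processes with $\kappa=0$ a.e.\ (Theorem~\ref{thm:linear}). A finite test guarantees that they reach all of $\Rco$. For a half-space and generic data the test is also necessary (Theorem~\ref{thm:test}).

\item {\em $g(x,u)=u$ and any compact $U$.} This is the dynamics of the examples in \cite{CMN}. We give a condition under which each relaxed control can be replaced by an ordinary one with the same endpoint and the same integral. It is sufficient for all polyhedra and necessary for non-obtuse ones (Theorem~\ref{thm:const}). If $U$ is finite, it holds for all translates $U+c$ with $c$ outside finitely many hyperplanes (Corollary~\ref{cor:generic}).
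\end{itemize}

The sufficient conditions require neither linear independence of the active normals nor any regularity of the relaxed control. General position cannot be dropped from the second result, and the controls obtained may have to switch infinitely often. We do not prove the two tests necessary for arbitrary polyhedra.

Several ingredients are classical. Combining chattering controls with Brouwer's theorem to hit a point exactly is the idea behind Warga's controllability theorems; see \cite{War}. Our notion of general position extends the one in \cite{PBGM}, and we use it through the Hautus test and the invariant subspace algorithm of linear control theory \cite{TSH}. Two further observations adapt these tools to \eqref{sweep}. First, variations parallel to a face do not change nearby normal cones. By monotonicity, it is then enough to solve a {\em linear} variational equation up to a small $L^1$ residual, whatever the contact set is. Second, an ordinary control that switches faster and faster can bring the state exactly onto a face, even if none of its values can hold the state there.

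Section~2 fixes the assumptions and defines the grazing index. Section~3 contains the approximation lemmas. Sections~4--6 treat the three classes of perturbations, and Section~7 gives examples. For a convex set $S$ we write $\ri S$ for its relative interior and $\dir S$ for the linear subspace parallel to its affine hull $\aff S$. Every convex set counts as a face of itself, and all faces are nonempty.

\section{Standing Assumptions and Basic Notions}

The following assumptions hold throughout.\\[1ex]
{\bf(H1)} The set $U\subset\R^d$ is nonempty and compact.\\
{\bf(H2)} The mappings $g$ and $\nabla_xg$ are continuous on $\R^n\times U$, and $|g(x,u)|\le{\rm const}\,(1+|x|)$.\\[1ex]
For $x\in C$ let $I(x)$ be the set of active indices in \eqref{poly}, and put
\[
N(x):=N(x;C)=\cone\{a_j\mid j\in I(x)\},\qquad L(x):=N(x)^\perp .
\]
These objects are constant on the relative interior of each face $F$ of $C$, and there $L(x)=\dir F$.

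A {\em relaxed control} consists of measurable functions $u_1,\dots,u_m$ with values in $U$ and measurable weights $\theta_i\ge0$ with $\sum_i\theta_i=1$. It is {\em ordinary} where one of the weights equals $1$. By \cite[Theorem~1]{ET}, the system
\begin{equation}\label{rel}
\dot x=f(t,x)-\nu,\qquad\nu(t)\in N(x(t)),\qquad f(t,x):=\sum_i\theta_i(t)\,g(x,u_i(t)),
\end{equation}
has a unique absolutely continuous solution for each initial point in $C$. We call $\nu$ the {\em reaction}, and a control together with its trajectory a {\em process}. By the theorems of Carath\'eodory and Filippov, the solutions of \eqref{rel} from $x_0$ are the trajectories of $(R)$.

If $j\in I(x(t))$, then $\la a_j,x(\cdot)\ra$ has a maximum at $t$. Therefore
\begin{equation}\label{tangent}
\dot x(t)\in L(x(t))\quad\text{at every }t\in(0,T)\text{ where }x\text{ is differentiable}.
\end{equation}
Thus $\dot x\perp\nu$, and so $|\dot x|,|\nu|\le|f|$. By Gronwall's inequality, all trajectories from $x_0$ stay in one ball. On a larger ball we fix a bound $\mu$ for $|g|$ and a Lipschitz constant $\Lambda$ for $g(\cdot,u)$. Since the normal cone may be truncated at radius $\mu$, the usual closure theorem for convex-valued inclusions shows that $\Rco$ is compact. We will often use the following elementary fact.\\[1ex]
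{\bf(D)} If an absolutely continuous function takes values in an affine subspace $V$ a.e.\ on a measurable set $E$, then its derivative lies in $\dir V$ a.e.\ on $E$.

\begin{definition}\label{def:graze}
Let $x\in C$ and $\nu\in N(x)$. Let $\Psi$ be the face of $N(x)$ with $\nu\in\ri\Psi$, and put $Z:=\spn\Psi$. An active index $j$ is {\sc loaded} if $a_j\in\Psi$, and {\sc idle} otherwise. The {\sc grazing index} is
\[
\kappa:=\dim N(x)-\dim\Psi=n-\dim L(x)-\dim Z .
\]
Along a process we write $\Psi(t)$, $Z(t)$ and $\kappa(t)$.
\end{definition}

Thus $\kappa=0$ means that $\nu\in\ri N(x)$; this includes all interior points of $C$. If the active normals are linearly independent, $\kappa$ is the number of active constraints with zero multiplier. The cone $\Psi$ is generated by the loaded normals. Since faces of polyhedral cones are exposed, there is a vector $\xi$ with
\begin{equation}\label{expose}
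\xi\perp Z,\qquad\la a_j,\xi\ra<0\ \text{ for all idle }j.
\end{equation}
Since $\Psi$ contains a ball of $Z$ centered at $\nu$, there is also $\sigma>0$ such that
\begin{equation}\label{press}
\la\nu,y\ra\le-2\sigma|y|\quad\text{whenever }y\in Z\text{ and }\la a_j,y\ra\le0\text{ for all loaded }j.
\end{equation}

\section{Approximation of Relaxed Solutions}

The first lemma collects standard stability properties in the form that we need.

\begin{lemma}\label{lem:round}
Fix $u_1,\dots,u_m$, an interval $[\alpha,\beta]\subset[0,T]$, and an initial state at time $\alpha$ that lies on a relaxed trajectory from $x_0$.

{\bf(i)} Let $x$ solve \eqref{rel}. Let $\tilde x$ have the same initial state, stay in the ball where $\Lambda$ is valid, and solve \eqref{rel} with an additional integrable term $r(t)$ on the right. Then $|x-\tilde x|\le e^{\Lambda T}\|r\|_{L^1}$.

{\bf(ii)} Let the weights $\theta^w$ depend continuously in $L^1$ on a parameter $w$ in a compact metric space, and let $x^w$ be their trajectories. For every $\eps>0$ there are ordinary trajectories $\hat x^w$, continuous in $w$ for the uniform norm, such that $|\hat x^w-x^w|\le\eps$ for all $w$.
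\end{lemma}

\begin{proof}
Monotonicity of $N$ gives $\frac{d}{dt}|x-\tilde x|\le\Lambda|x-\tilde x|+|r|$, which proves (i).

For (ii), divide $[\alpha,\beta]$ into $k$ equal parts. Divide each part $S$ into consecutive intervals of lengths $\int_S\theta^w_1,\dots,\int_S\theta^w_m$, and use $u_i$ on the $i$th of them. The resulting ordinary weights $\theta^{w,k}$ are $L^1$-continuous in $w$. If $w_k\to w$, then $\theta^{w_k,k}\to\theta^w$ weakly$^*$ in $L^\infty$. So it suffices to show that weak$^*$ convergence of weights implies uniform convergence of their trajectories $x^k$.

Along a subsequence, $x^k\to x$ uniformly and the reactions $\nu^k$ converge weakly in $L^2$ to some $\nu$. The equation in \eqref{rel} passes to the limit. So does the inequality $\int_E\la\nu^k,y-x^k\ra\,dt\le0$, for every $y\in C$ and every measurable set $E$. Hence $x$ is the unique trajectory of the limiting weights.
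\end{proof}

In particular, $\RR$ is dense in $\Rco$. The next lemma reduces exact relaxation to a local question.

\begin{lemma}\label{lem:paste}
Let $\ox$ be a relaxed trajectory and let $S\subset(0,T)$. Suppose that every $\beta\in S$ is the right end of arbitrarily short intervals $[\alpha,\beta]$, on each of which we are given a process joining $\ox(\alpha)$ to $\ox(\beta)$. Then countably many disjoint intervals of this family cover almost all of $S$. Inserting the given processes on them produces a relaxed process with endpoint $\ox(T)$. Outside these intervals the state, the control and the reaction are unchanged a.e. The new trajectory can be made uniformly as close to $\ox$ as desired.
\end{lemma}

\begin{proof}
Vitali's covering theorem provides the intervals, with lengths at most any given $\eps$. Let $x$ be the pasted function. Then $x-\ox$ is a sum of $2\mu$-Lipschitz functions supported in disjoint intervals. Hence it is $2\mu$-Lipschitz and bounded by $2\mu\eps$. By (D), its derivative vanishes a.e.\ outside the intervals. Thus \eqref{rel} holds a.e.
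\end{proof}

The last two lemmas will let us land exactly on a face.

\begin{lemma}\label{lem:graded}
Let $V\subset\R^n$ be finite, $v\in\co V$ and $\delta>0$. There is a measurable $u\colon[\alpha,\beta]\to V$ with
\[
\Big|\int_\alpha^t(u(\tau)-v)\,d\tau\Big|\le\delta\min\{t-\alpha,\beta-t\}\quad\text{for all }t\in[\alpha,\beta].
\]
\end{lemma}

\begin{proof}
Choose nodes $t_k$, $k\in\mathbb Z$, increasing from $\alpha$ to $\beta$, with
$(t_{k+1}-t_k)\operatorname{diam}V\le\delta\min\{t_k-\alpha,\beta-t_{k+1}\}$.
On each cell use a step function with values in $V$ and mean $v$. The integral vanishes at all nodes, and the estimate follows.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $\sigma,\mu'>0$. Let $y,e\colon[\alpha,\beta]\to\R^n$ and $\rho\colon[\alpha,\beta]\to[0,\infty)$ be Lipschitz, and suppose that a.e.
\[
\dot y=h+\dot e-\nu,\qquad\la h,y\ra\le-\sigma|y|,\qquad\la\nu,y\ra=0,\qquad|h|+|\nu|\le\mu'.
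\]
If $|\dot\rho|\le\sigma/2$, $\ 2(\mu'+\sigma)|e|\le\sigma\rho$, $\ e(\alpha)=0$ and $|y(\alpha)|\le\rho(\alpha)$, then $|y|\le2\rho$ on $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
The function $r:=|y-e|$ satisfies
\[
r\dot r=\la y-e,h-\nu\ra\le-\sigma|y|+\mu'|e|\le-\sigma r+(\mu'+\sigma)|e|\le-\sigma r+\sigma\rho/2 .
\]
Hence $\dot r\le-\sigma/2\le\dot\rho$ a.e.\ on the set where $r>\rho$. It follows that $r\le\rho$ everywhere. Since $|e|\le\rho/2$, the claim follows.
\end{proof}

\section{Exact Relaxation for Nonlinear Perturbations}

Fix a relaxed process with trajectory $\ox$, weights $\theta$ and reaction $\onu$. Put
\[
g_i(t):=g(\ox(t),u_i(t)),\qquad A(t):=\nabla_xf(t,\ox(t)),
\]
\[
M(t):=Z(t)+\spn\{g_i(t)-g_k(t)\mid\theta_i(t)>0,\ \theta_k(t)>0\}.
\]
The subspace $M(t)$ consists of the directions in which the velocity can be varied both ways by changing the weights or the reaction.

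\begin{definition}\label{def:regular}
Let $\beta\in(0,T)$. Let $P$ be the orthogonal projection onto $L(\ox(\beta))$, and put $Q:=\Id-P$. The time $\beta$ is {\sc regular} if the following two conditions hold.

{\bf(a)} The function $\ox$ is differentiable at $\beta$, and $Qv\in\ri N(\ox(\beta))$ for some $v\in\co g(\ox(\beta),U)$.

{\bf(b)} For every $\alpha\in[0,\beta)$, we have $p(\beta)=0$ whenever $q\in L^\infty([\alpha,\beta];\R^n)$ and an absolutely continuous function $p$ satisfy
\begin{equation}\label{adj}
p=Pq,\qquad\dot p=-PA(t)^*q,\qquad q(t)\perp M(t)\qquad\text{a.e.\ on }[\alpha,\beta].
\end{equation}
\end{definition}

\begin{theorem}\label{thm:nonlinear}
If $\beta$ is regular and $\alpha<\beta$ is sufficiently close to $\beta$, then an ordinary process on $[\alpha,\beta]$ joins $\ox(\alpha)$ to $\ox(\beta)$.

Consequently, arbitrarily close to $\ox$ in the uniform norm there is a relaxed process with the same endpoint that is ordinary on a union of intervals covering almost all regular times, and unchanged elsewhere. In particular, $\ox(T)\in\RR$ if almost every time at which the given control is not ordinary is regular.
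\end{theorem}

\begin{proof}
By Lemma~\ref{lem:paste}, only the first assertion needs proof. Write $x_*:=\ox(\beta)$, $I:=I(x_*)$ and $L:=L(x_*)$. Take $v$ from (a), and take $\sigma$ from \eqref{press} for the normal vector $Qv$. All indices of $I$ are loaded for this vector.

Choose an open ball $B$ centered at $x_*$ on which the constraints with $j\notin I$ are strict and $|g(x,u)-g(x_*,u)|\le\sigma$ for all $u\in U$. Take $\alpha$ so that $2\mu(\beta-\alpha)$ is less than the radius of $B$. Then every trajectory issued from $\ox(\alpha)$ stays in $B$ on $[\alpha,\beta]$. Set
\[
\Gamma:=e^{\Lambda T}+2,\qquad\eta:=(8\mu\Gamma/\sigma+\Gamma+2)^{-1}.
\]

\noindent{\bf Step 1:} {\em Solving the variational equation approximately.}
Let $E_k$ be the set of $t\in[\alpha,\beta]$ at which all positive weights are at least $1/k$ and $\onu(t)+z\in N(\ox(t))$ for all $z\in Z(t)$ with $|z|\le1/k$. These sets are measurable, since $Z(t)$ and $N(\ox(t))$ take finitely many values. They increase to a set of full measure.

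Call $(\zeta,\vartheta,z)$ a {\em variation} if $\zeta\colon[\alpha,\beta]\to L$ is Lipschitz with $\zeta(\alpha)=0$, the functions $\vartheta$ and $z$ are bounded, measurable and zero outside some $E_k$, and
\[
\sum_i\vartheta_i=0,\qquad\vartheta_i(t)=0\ \text{ if }\theta_i(t)=0,\qquad z(t)\in Z(t).
\]
Its {\em residual} is $r:=\dot\zeta-A\zeta-\sum_i\vartheta_ig_i+z$. The pairs $(\zeta(\beta),r)$ form a linear subspace $Y$ of $L\times L^1$.

Suppose that $(p_0,q)\in L\times L^\infty$ satisfies $\la p_0,\zeta(\beta)\ra=\int_\alpha^\beta\la q,r\ra\,dt$ for all variations. Taking $\zeta=0$ gives $q(t)\perp M(t)$ a.e. Next put $p(t):=p_0+\int_t^\beta PA^*q\,d\tau$ and take $\vartheta=0$, $z=0$. Integration by parts gives $\int_\alpha^\beta\la Pq-p,\dot\zeta\ra\,dt=0$ for all admissible $\zeta$, so $p=Pq$ a.e. Thus \eqref{adj} holds, and $p_0=0$ by (b).

By the Hahn--Banach theorem, $L\times\{0\}$ lies in the closure of $Y$. Approximating the vectors of a basis of $L$, we obtain variations $(\zeta_w,\vartheta_w,z_w)$, linear in $w\in L$, with
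\begin{equation}\label{approx}
|\zeta_w(\beta)-w|+\|r_w\|_{L^1}\le\eta|w| .
\end{equation}

\noindent{\bf Step 2:} {\em Passing to ordinary trajectories.}
Keep these variations fixed, and let $|w|\le\eps$ with $\eps>0$ small. Then $\theta^w:=\theta+\vartheta_w$ are weights. The curve $\tilde x:=\ox+\zeta_w$ stays in $B$. Since $\zeta_w$ takes values in $L$, this curve lies in $C$ and has the same active indices as $\ox$ at every time. Hence $\onu+z_w\in N(\tilde x)$ a.e. By (H2),
\[
\dot{\tilde x}=\sum_i\theta^w_i\,g(\tilde x,u_i)-(\onu+z_w)+r_w+o(\eps),
\]
uniformly in $t$ and $w$. By \eqref{approx} and both parts of Lemma~\ref{lem:round}, for small $\eps$ there are ordinary trajectories $\hat x^w$ from $\ox(\alpha)$, continuous in $w$, such that
\begin{equation}\label{close}
|\hat x^w-\ox-\zeta_w|\le\Gamma\eta\eps\quad\text{on }[\alpha,\beta].
\end{equation}

\noindent{\bf Step 3:} {\em Landing on the face.}
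Put $\tau:=4\Gamma\eta\eps/\sigma$ and $\rho(t):=\sigma(\beta-t)/2$. For small $\eps$ we have $\tau<\beta-\alpha$. By (a) and \eqref{tangent}, $Q(\ox(\beta-\tau)-x_*)=o(\tau)$. Together with \eqref{close} and $Q\zeta_w=0$, this gives
\[
|Q(\hat x^w(\beta-\tau)-x_*)|\le2\Gamma\eta\eps=\rho(\beta-\tau)
\]
for small $\eps$. Put $\mu':=2\mu+\sigma$. Lemma~\ref{lem:graded} provides an ordinary control $u$ on $[\beta-\tau,\beta]$, independent of $w$, for which
\[
e(t):=Q\int_{\beta-\tau}^t\big(g(x_*,u(t'))-v\big)\,dt'\quad\text{satisfies}\quad2(\mu'+\sigma)|e|\le\sigma\rho .
\]
Follow $\hat x^w$ up to time $\beta-\tau$ and then use $u$. Let $x$ be the resulting trajectory and $\nu$ its reaction. On the last interval, $y:=Q(x-x_*)$ satisfies $\dot y=h+\dot e-\nu$ with
\[
h:=Qv+Q\big(g(x,u)-g(x_*,u)\big).
\]
We have $\la h,y\ra\le-\sigma|y|$ by \eqref{press} and the choice of $B$. Also $\la\nu,y\ra=0$, because $\nu$ is a combination of normals that are active at both $x(t)$ and $x_*$. Lemma~\ref{lem:trap} gives $y(\beta)=0$. Thus $X(w):=x(\beta)-x_*$ belongs to $L$, and it depends continuously on $w$.

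\medskip\noindent{\bf Step 4:} {\em Hitting the endpoint.}
Since $\zeta_w(\beta-\tau)-\zeta_w(\beta)=O(\tau\eps)$, estimate \eqref{approx} gives $|\zeta_w(\beta-\tau)-w|\le2\eta\eps$ for small $\eps$. Hence, by \eqref{close},
\[
|X(w)-w|\le2\mu\tau+\Gamma\eta\eps+2\eta\eps=\eps .
\]
So $w\mapsto w-X(w)$ maps the closed $\eps$-ball of $L$ into itself. At a fixed point, which exists by Brouwer's theorem, we have $X(w)=0$.
\end{proof}

\section{The Bang-Bang Principle for Linear Perturbations}

In this section $g(x,u)=Ax+u$ and $W:=\co U\subset\R^n$ is a polytope. A perturbation $Ax+b(u)$ is covered by replacing $U$ with $b(U)$. A relaxed control now amounts to a measurable function $u\colon[0,T]\to W$, and we let $\Phi(t)$ be the face of $W$ with $u(t)\in\ri\Phi(t)$. The control is {\em bang-bang} if its values are vertices of $W$; these belong to $U$.

A {\em mode} is a triple $(F,\Psi,\Phi)$, where $F$ is a face of $C$, $\Psi$ is a face of the normal cone $N$ along $\ri F$, and $\Phi$ is a face of $W$. For a mode we write
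\[
L:=\dir F,\qquad Z:=\spn\Psi,\qquad M:=Z+\dir\Phi,\qquad\kappa:=n-\dim L-\dim Z .
\]
A process is in this mode at time $t$ if $x(t)\in\ri F$, $\nu(t)\in\ri\Psi$ and $u(t)\in\ri\Phi$. In conditions that involve $\lambda\in\CC$, subspaces are complexified.

\begin{definition}\label{def:gp}
The data $(C,A,W)$ are in {\sc general position} if every mode satisfies the following.\\[0.5ex]
{\bf(G1)} If $\dim\Phi\ge\kappa$, then $L+M=\R^n$.\\
{\bf(G2)} If $\dim\Phi>\kappa$, then $(A-\lambda\Id)L+M=\CC^n$ for all $\lambda\in\CC$.\\
{\bf(G3)} If $\dim\Phi<\kappa$, then $0\notin A(\aff F)+\aff\Phi+Z$, and $(A-\lambda\Id)\ell\notin M$ for all $\lambda\in\CC$ and all nonzero $\ell\in L$.
\end{definition}

For $C=\R^n$ this says that $(A,e)$ is controllable for every edge direction $e$ of $W$, which is the classical condition of \cite{PBGM}.

\begin{proposition}\label{prop:gen}
Fix $C$ and $m$, and let $W=\co\{v_1,\dots,v_m\}$. The data are in general position for all $(A,v_1,\dots,v_m)$ outside a closed set of measure zero.
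\end{proposition}

\begin{proof}
The exceptional set is semialgebraic, so it suffices to show that it is null. For almost all $(v_i)$, the direction space $D$ of each subset of these points satisfies
\[
\dim(Y+D)=\min\{n,\dim Y+\dim D\}
\]
for each of the finitely many subspaces $Y=Z$ and $Y=L+Z$. This gives (G1). It also shows that in case (G2) either $M=\R^n$, and there is nothing to prove, or $\dim L+\dim M>n$. In case (G3) we have $\dim L+\dim M<n$.

Fix such points. If (G2) fails, there are $\lambda$ and $q\in\CC^n\setminus\{0\}$ with $q^{\mathsf T}M=0$ and $q^{\mathsf T}(A-\lambda\Id)L=0$. The pairs consisting of $\lambda$ and the line through $q$ form a variety of dimension $n-\dim M$. Each pair imposes $\dim L$ independent affine equations on $A$. Similarly, in the second condition of (G3) the pairs consisting of $\lambda$ and the line through $\ell$ form a variety of dimension $\dim L$, and each imposes $n-\dim M$ equations. In both cases the exceptional complex matrices form a constructible set of dimension less than $n^2$. Its real points form a null set.

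Finally, fix $A$ and the differences $v_i-v_1$. The first condition of (G3) fails only for $v_1$ in an affine subspace of dimension at most $\dim L+\dim M<n$. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $(C,A,W)$ be in general position. For all $x_0\in C$ and $T>0$ the following hold.

{\bf(i)} Every point of $\Rco$ is the endpoint of a relaxed process with $\dim\Phi(t)=\kappa(t)$ a.e.

{\bf(ii)} A point is reached by a bang-bang control if and only if it is the endpoint of a relaxed process with $\kappa(t)=0$ a.e.
\end{theorem}

\begin{proof}
Let $(\ox,\ou)$ be a relaxed process with reaction $\onu$, and let $E$ be the set of times at which it is in a given mode.

\medskip\noindent{\bf Step 1:} {\em If $\dim\Phi<\kappa$, then $E$ is null.}
Define affine subspaces $V_0:=\aff F$ and, as long as $V_k\ne\emptyset$,
\[
V_{k+1}:=\{x\in V_k\mid(Ax+\aff\Phi+Z)\cap\dir V_k\ne\emptyset\}.
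\]
By (D) and induction, $\ox(t)\in V_k$ for a.e.\ $t\in E$. If $E$ has positive measure, the sequence therefore stabilizes at a nonempty set $V$. If $V$ is a point, this contradicts the first condition of (G3). Otherwise $A(\dir V)\subset\dir V+M$, so there is a linear operator $B$ on $\dir V$ such that $A-B$ maps $\dir V$ into $M$. A complex eigenvector of $B$ contradicts the second condition.

\medskip\noindent{\bf Step 2:} {\em If $\dim\Phi>\kappa$, then almost every $\beta\in E$ is regular.}
Use the vertices of $W$ as the control set. Represent $\ou(t)$ by the average of its barycentric coordinates in all simplices that are spanned by vertices of $W$ and contain $\ou(t)$. These weights are measurable and are positive exactly at the vertices of $\Phi(t)$. Hence $M(t)=M$ on $E$.

Let $\beta\in E\cap(0,T)$ be a density point of $E$ at which \eqref{rel} holds. Pick $\nu_0\in\ri N$. By (G1), $\nu_0=\ell+z+d$ with $\ell\in L$, $z\in Z$ and $d\in\dir\Phi$. For small $\eps>0$ we have $\ou(\beta)+\eps d\in W$ and
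\[
Q\big(A\ox(\beta)+\ou(\beta)+\eps d\big)=(\onu(\beta)-\eps z)+\eps\nu_0\in\ri N .
\]
This verifies condition (a) of Definition~\ref{def:regular}.

To verify (b), note that $P$ is injective on $M^\perp$ by (G1). Let $S\colon V_0\to M^\perp$ be its inverse on $V_0:=P(M^\perp)$. Put
\[
B:=-PA^*S,\qquad V_{k+1}:=\{p\in V_k\mid Bp\in V_k\}.
\]
These subspaces stabilize at a $B$-invariant subspace $V$. If $V\ne\{0\}$, take a complex eigenvector $p$ with eigenvalue $-\lambda$. Then $q:=Sp\ne0$ satisfies $q^{\mathsf T}M=0$ and $q^{\mathsf T}(A-\lambda\Id)L=0$, contrary to (G2). So $V=\{0\}$.

Any solution of \eqref{adj} satisfies $p\in V_0$ and $\dot p=Bp$ a.e.\ on $E\cap[\alpha,\beta]$. By (D) and induction, $p\in V_k$ a.e.\ on this set for every $k$. Thus $p=0$ a.e.\ there. Since $\beta$ is a density point, $p(\beta)=0$.

\medskip\noindent{\bf Step 3:} {\em Conclusion.}
Apply Theorem~\ref{thm:nonlinear} with the vertices as the control set. On the inserted intervals $\dim\Phi(t)=0$. At almost every other time the mode is unchanged, and $\dim\Phi(t)\le\kappa(t)$ by Step~2. Step~1, applied to the new process, gives the reverse inequality a.e. This proves (i).

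If $\kappa=0$ a.e.\ for the original process, the new control is therefore bang-bang. Conversely, every bang-bang process has $\kappa=0$ a.e.\ by Step~1.
\end{proof}

In a mode with $\dim\Phi=\kappa$, condition (G1) gives
\begin{equation}\label{split}
\R^n=L\oplus Z\oplus\dir\Phi .
\end{equation}
The control is then the unique point $u\in\aff\Phi$ with $Ax+u\in L+Z$. So the processes in (i) switch among finitely many affine feedback laws.

\begin{corollary}\label{cor:exist}
Let $(C,A,W)$ be in general position, and let $\varphi$ be continuous.

{\bf(i)} If $U$ is the vertex set of $W$, then $(P)$ has a solution if and only if $(R)$ has a solution with $\kappa=0$ a.e.

{\bf(ii)} If $U$ contains all faces of $W$ of dimension at most $\rank\{a_1,\dots,a_s\}$, then $(P)$ has a solution.
\end{corollary}

\begin{proof}
The two problems have the same infimum, $(R)$ has a solution, and $\kappa\le\rank\{a_1,\dots,a_s\}$. Apply Theorem~\ref{thm:linear}.
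\end{proof}

It remains to decide from the data when the arcs with $\kappa\ge1$ can be avoided. Call a mode {\em grazing} if $\dim\Phi=\kappa\ge1$ and $Ax+u-\nu\in L$ for some $x\in\ri F$, $u\in\ri\Phi$ and $\nu\in\ri\Psi$. For such a mode, let $I$ be the active set along $\ri F$, and let $\Pi$ be the projection onto $L$ along $M$ given by \eqref{split}. Introduce the polyhedral cones
\[
T_\Phi:=\cone(W-\Phi),\qquad T_\Psi:=N+Z,\qquad G:=\{y\in M\cap Z^\perp\mid\la a_j,y\ra\le0,\ j\in I\}.
\]
The first two are the tangent cones to $W$ along $\ri\Phi$ and to $N$ along $\ri\Psi$. The third describes departures from the idle constraints. It contains $\xi-\Pi\xi$ with $\xi$ from \eqref{expose}, so $\la a_j,y\ra<0$ for all idle $j$ and all $y\in\ri G$. Put
\[
\KK:=T_\Phi\times T_\Psi\times G,\qquad\Theta(d,e,y):=\Pi(d-e+Ay).
\]
We call the mode {\em removable} if $\Theta(\KK)=L$. This can be checked by linear programming.

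\begin{theorem}\label{thm:test}
{\bf(i)} Let $(C,A,W)$ be in general position, and let all grazing modes be removable. Then, for all $x_0\in C$ and $T>0$, every point of $\Rco$ is reached by a bang-bang control.

{\bf(ii)} Let $C$ be a half-space and $W=\co\{v_1,\dots,v_m\}$. For all $(A,v_1,\dots,v_m)$ outside a closed null set, the conclusion of {\rm(i)} holds only if all grazing modes are removable.
\end{theorem}

\begin{proof}
{\bf Step 1:} {\em Reducing {\rm(i)} to short intervals.}
Take a process $(\ox,\ou)$ from Theorem~\ref{thm:linear}(i). At almost every time with $\kappa\ge1$ it is in a grazing mode. Let $E$ be the time set of such a mode. Let $\beta\in E\cap(0,T)$ be a density point of $E$ and a Lebesgue point of $\ou$ and $\onu$, at which \eqref{rel} holds. By Lemma~\ref{lem:paste} and Theorem~\ref{thm:linear}(ii), it suffices to join $\ox(\alpha)$ to $\ox(\beta)$ by a relaxed process with $\kappa=0$ a.e., whenever $\alpha\in E$ and $h:=\beta-\alpha>0$ is small.

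\medskip\noindent{\bf Step 2:} {\em Constructing a family of arcs.}
Put $u_*:=\ou(\beta)$, $\nu_*:=\onu(\beta)$, and
\[
d_h:=\frac2h\int_\alpha^\beta(\ou-u_*)\,dt\in T_\Phi,\qquad e_h:=\frac2h\int_\alpha^\beta(\onu-\nu_*)\,dt\in T_\Psi .
\]
Both vectors tend to $0$ with $h$. Let $\chi$ be the indicator of the first half of $[\alpha,\beta]$. Let $\omega\ge0$ be the tent function supported on the second half, with slopes $\pm16$, so that $\int\omega\,dt=h^2$. For $k=(d,e,y)\in\spn\KK$ define $x:=\ox(\alpha)+z+\omega y$, where $z$ solves
\[
\dot z=\Pi b,\quad z(\alpha)=0,\qquad b:=Ax+u_*-\nu_*+\chi\big(d_h-e_h+2h(d-e)\big).
\]
Then $\dot x-b=\dot\omega y-(\Id-\Pi)b$ lies in $M$. Write it as $d'-e'$ with $d'(t)\in\dir\Phi$ and $e'(t)\in Z$. Thus $\dot x=Ax+u-\nu$, where
\begin{equation}\label{new}
u:=u_*+\chi(d_h+2hd)+d',\qquad\nu:=\nu_*+\chi(e_h+2he)+e'.
\end{equation}

The following estimates hold as $h\to0$, uniformly for bounded $k$. We have $b=\dot{\ox}(\beta)+o(1)$ and $\dot{\ox}(\beta)\in L$. Hence $|d'|+|e'|\le{\rm const}\,|y|+o(1)$ and $x-\ox=\omega y+o(h)$. The vector $x(\beta)-\ox(\beta)$ lies in $L$. By \eqref{new} and the definitions of $d_h$ and $e_h$,
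\begin{equation}\label{end}
x(\beta)-\ox(\beta)=\Pi\int_\alpha^\beta(\dot x-\dot{\ox})\,dt=\Pi A\int_\alpha^\beta(x-\ox)\,dt+h^2\Pi(d-e)=h^2\big(\Theta k+o(1)\big).
\end{equation}

\noindent{\bf Step 3:} {\em Choosing the parameters.}
Since $\Theta(\ri\KK)=\ri\Theta(\KK)=L$, there are arbitrarily small $k_0\in\ri\KK$ with $\Theta k_0=0$. The left-hand side of \eqref{end} is affine in $k$, and $\Theta$ maps $\spn\KK$ onto $L$. So for small $h$ it vanishes at some $k_h$, with $k_h\to k_0$. In particular, $k_h\in\ri\KK$.

Take first $k_0$ and then $h$ small. Then $u-u_*$ is a small element of $T_\Phi$, so $u\in W$. On the first half of the interval, $x\in\ri F$ and $\nu-\nu_*$ is a small element of $\ri T_\Psi$, so $\nu\in\ri N$. Inside the second half, exactly the loaded constraints are active. There $N(x)=\Psi$ and $\nu=\nu_*+e'\in\ri\Psi$. Thus $(x,u)$ is a relaxed process with $\kappa=0$ a.e., which proves (i).

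\medskip\noindent{\bf Step 4:} {\em Proof of {\rm(ii)}.}
Let $C=\{x\mid\la a,x\ra\le c\}$, and assume general position. In a grazing mode $F$ is the boundary hyperplane, $\Psi=\{0\}$, and $\Phi$ is an edge. For $n=1$ the mode is removable because $L=\{0\}$, so let $n\ge2$. Take $v_\Phi\in\Phi$ and $y_0\in\dir\Phi$ with $\la a,y_0\ra=-1$. The cone $\Theta(\KK)$ is generated by
\begin{equation}\label{gens}
-\Pi a,\qquad\Pi Ay_0,\qquad\Pi(v_i-v_\Phi)\ \text{ for the vertices }v_i\notin\Phi .
\end{equation}
Given the edge, $\Pi a\ne0$ unless the edge is parallel to $a$. The other generators range independently over $L$ as $A$ and the other points vary. So outside a null semialgebraic set, whose closure is null too, any $n-1$ or fewer of the vectors \eqref{gens} are linearly independent.

Suppose now that the mode is not removable. Then no nontrivial nonnegative combination of the generators vanishes. Indeed, the vectors in such a combination would span $L$, and their negatives would belong to $\Theta(\KK)$. By Gordan's theorem, some $p_0\in L$ has a negative inner product with every generator. Let $p$ solve $\dot p=-(\Pi A|_L)^*p$ in $L$ with $p(0)=p_0$.

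Start from a point $x_0$ as in the definition of a grazing mode, and let $(\ox,\ou)$ follow the feedback law of the mode, with zero reaction. Choose $T$ so small that on $[0,T]$ we have $\ou\in\ri\Phi$ and $p(t)$ has negative inner products with all the generators. For any process $(x,u)$ from $x_0$, write $x-\ox=z+\gamma y_0$ with $z\in L$ and $\gamma=c-\la a,x\ra\ge0$. Then
\[
\dot z=\Pi Az+r,\qquad r:=\gamma\,\Pi Ay_0+\Pi(u-\ou)-\Pi\nu,\qquad\frac{d}{dt}\la p,z\ra=\la p,r\ra\le0 .
\]
Equality in the last relation requires $\gamma=0$, $u\in\Phi$ and $\nu=0$. If $x(T)=\ox(T)$, equality holds a.e. Then $r=0$ and $z=0$, so $x=\ox$ and $u=\ou$. Hence no bang-bang control reaches $\ox(T)$.
\end{proof}

\section{State-Independent Perturbations}

Now let $g(x,u)=u$, where $U\subset\R^n$ is any compact set, and put $W:=\co U$. The matrix $A=0$ usually violates (G2), so a different argument is needed.

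We call the pair $(C,U)$ {\em exact} if, for all $x_0\in C$ and $T>0$, every measurable control with values in $W$ can be replaced by one with values in $U$ that has the same endpoint $x(T)$ and the same integral $\int_0^Tu\,dt$. Then $\RR=\Rco$, and $(P)$ has a solution for every lower semicontinuous $\varphi$.

A {\em sliding pair} $(x,v)$ consists of $x\in C$ and $v\in W$ with $v=\ell+\nu$, where $\ell\in L(x)$ and $\nu\in N(x)$. Apply Definition~\ref{def:graze} to $(x,\nu)$. Let $J$ be the set of loaded indices, and let $\pi$ be the orthogonal projection onto $Z^\perp$, so that $\pi v=\ell$.

For an idle index $j$, let $J_j$ be the set of $i\in J$ that are joined to $j$ by a chain $j,i_1,\dots,i_k=i$ in which all $i_l$ are loaded and consecutive normals are not orthogonal. Put $N_j:=\cone\{a_i\mid i\in J_j\}$, and let $Q_j$ be the orthogonal projection onto $\spn N_j$. The normals with indices in $J\setminus J_j$ are orthogonal to $a_j$ and to $N_j$. Therefore
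\begin{equation}\label{ortho}
Q_ja_i=0\ \text{ for }i\in J\setminus J_j,\qquad\la a_j,z\ra=\la a_j,\pi z\ra+\la a_j,Q_jz\ra\ \text{ for }z\in\R^n .
\end{equation}
We say that a vector $u$ leaves $j$ {\em undisturbed} if $\la a_j,\pi u\ra=0$ and $Q_ju\in N_j$. The vector $v$ itself leaves all idle indices undisturbed.

\begin{definition}\label{def:resolv}
A sliding pair $(x,v)$ is {\sc resolvable} if there are a finite set $V\subset U$ with $v\in\ri\co V$ and a point $w\in\co V$ such that, for each idle index $j$, either $\la a_j,\pi w\ra<0$ or all $u\in V$ leave $j$ undisturbed.
\end{definition}

A pair with $v\in U$ is resolvable with $V=\{v\}$. We call $C$ {\em non-obtuse} if at each of its points the active normals are linearly independent and have pairwise nonpositive inner products. Boxes, orthants and the constraint sets of crowd motion in a corridor are examples. Non-obtuseness also decides the directional differentiability of the sweeping process \cite{BC}.

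\begin{theorem}\label{thm:const}
If all sliding pairs are resolvable, then $(C,U)$ is exact. If $C$ is non-obtuse, the converse holds as well.
\end{theorem}

\begin{proof}
{\bf Step 1:} {\em Averaging.}
Let $(\ox,\ou)$ be a relaxed process. Almost every $\beta$ is a density point of the set $\{t\mid I(\ox(t))=I\}$, where $I:=I(\ox(\beta))$. Take $\alpha<\beta$ in this set, so close to $\beta$ that the constraints outside $I$ are strict within distance $2\mu(\beta-\alpha)$ of $\ox(\beta)$. Let $v$, $\nu$ and $\ell$ be the means of $\ou$, $\onu$ and $\dot{\ox}$ over $[\alpha,\beta]$. Then $v=\ell+\nu$, and $(\ox(\beta),v)$ is a sliding pair. By Lemma~\ref{lem:paste}, it suffices to find an ordinary control with mean $v$ that steers $\ox(\alpha)$ to $\ox(\alpha)+(\beta-\alpha)\ell$.

\medskip\noindent{\bf Step 2:} {\em Solving the problem for the loaded constraints.}
Take $V$ and $w$ from Definition~\ref{def:resolv} and $\sigma$ from \eqref{press}. Put $d:=w-v$, and fix $\eps>0$ with $v\pm\eps d\in\co V$ and $\eps|d|\le\sigma$. Let $\tilde u$ equal $v+\eps d$ on the first half of $[\alpha,\beta]$ and $v-\eps d$ on the second. Put $\omega(t):=\min\{t-\alpha,\beta-t\}$, and let $0<\delta\le\sigma/2$. Lemma~\ref{lem:graded}, applied on each half, gives a control $u$ with values in $V$ for which
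\[
e_0(t):=\int_\alpha^t(u-\tilde u)\,d\tau\quad\text{satisfies}\quad2(2\mu+\sigma)|e_0|\le\sigma\delta\omega .
\]
In particular, $u$ has mean $v$.

Let $z$ solve the sweeping process over the cone $\{z\mid\la a_i,z\ra\le0,\ i\in J\}$ with control $u$ and $z(\alpha)=0$. Its reaction $\nu'$ lies in $Z$, so $\pi z=\int_\alpha^t\pi u\,d\tau$. Apply Lemma~\ref{lem:trap} with
\[
y=(\Id-\pi)z,\quad h=(\Id-\pi)\tilde u=\nu\pm\eps(\Id-\pi)d,\quad e=(\Id-\pi)e_0,\quad\rho=\delta\omega,\quad\mu'=2\mu
\]
and the reaction $\nu'$. It gives $|y|\le2\delta\omega$, and hence
\begin{equation}\label{loop}
|z(t)-(t-\alpha)\ell-\eps\omega(t)\pi d|\le3\delta\omega(t).
\end{equation}
In particular, $z(\beta)=(\beta-\alpha)\ell$.

\medskip\noindent{\bf Step 3:} {\em Verifying the idle constraints.}
If $\la a_j,\pi w\ra<0$, then $\la a_j,\pi d\ra<0$, and \eqref{loop} gives $\la a_j,z\ra\le0$ for small $\delta$. Suppose instead that all points of $V$ leave $j$ undisturbed. Then
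\[
\tfrac12\tfrac{d}{dt}|Q_jz|^2=\la z,Q_ju\ra-\la z,Q_j\nu'\ra\le0 .
\]
Indeed, $Q_ju\in N_j$, and by \eqref{ortho} the vector $Q_j\nu'$ is a combination of normals active at $z$. So $Q_jz=0$. Also $\la a_j,\pi z\ra=0$, and \eqref{ortho} gives $\la a_j,z\ra=0$.

Thus $\ox(\alpha)+z$ stays in $C$, and $\nu'$ is normal to $C$ along it. It is the required trajectory.

\medskip\noindent{\bf Step 4:} {\em Proving the converse.}
Let $C$ be non-obtuse, let $(C,U)$ be exact, and let $(x_0,v)$ be a sliding pair. Take $T$ so small that only constraints of $I(x_0)$ can become active. The constant relaxed control $v$ has the trajectory $x_0+t\ell$. By exactness, there is an ordinary control $u$ with mean $v$ whose trajectory $x_0+z$ satisfies $z(T)=T\ell$. Its reaction $\nu'$ has mean $\nu$. By linear independence, the multipliers of the idle constraints have integral zero and so vanish a.e. Hence $\pi z=\int_0^t\pi u\,d\tau$.

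We use the following fact \cite{BP}: a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, and the inverse is positive if the matrix is irreducible. Apply it to the Gram matrix of the loaded normals. Since $\la a_i,z\ra\le0$ for $i\in J$, we obtain
\[
(\Id-\pi)z(t)=-\sum_{i\in J}\gamma_i(t)a_i,\qquad\gamma_i(t)\ge0 .
\]
Moreover, on each irreducible block the numbers $\gamma_i(t)$ are either all zero or all positive. For an idle index $j$,
\begin{equation}\label{sign}
0\ge\la a_j,z\ra=\la a_j,\pi z\ra+\sum_{i\in J}\gamma_i\,|\la a_j,a_i\ra| .
\end{equation}
So $\la a_j,\pi z\ra\le0$. Let $J_0$ be the set of idle indices for which this function vanishes identically.

For $j\in J_0$, inequality \eqref{sign} and the block property give $\gamma_i=0$ for all $i\in J_j$, that is, $Q_jz=0$. Differentiating, we get $Q_ju=Q_j\nu'\in N_j$ and $\la a_j,\pi u\ra=0$ a.e. Hence every point of the essential range $U_1\subset U$ of $u$ leaves all $j\in J_0$ undisturbed.

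The mean $v$ lies in $\ri\co U_1$. So there is a finite set $V\subset U_1$ with $\aff V=\aff U_1$ and $v\in\ri\co V$. The vector $d:=\int_0^T\!\int_0^t(u-v)\,d\tau\,dt$ is parallel to $\aff V$, and
\[
\la a_j,\pi d\ra=\int_0^T\la a_j,\pi z\ra\,dt<0\quad\text{for all idle }j\notin J_0 .
\]
For small $\eps>0$, the set $V$ and the point $w:=v+\eps d$ show that $(x_0,v)$ is resolvable.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $C$ be any polyhedron, and let $W=\co U$ be a polytope. Let $H$ be the union of the proper affine subspaces $L+Z-\aff\Phi$ over the finitely many modes with $\dim\Phi\ge1$ and $L+Z+\dir\Phi\ne\R^n$. Then $(C,U+c)$ is exact for every $c\notin H$. In particular, for $g(x,u)=u+c$ with $c\notin H$, problem $(P)$ has a solution for all $x_0$, all $T$ and all lower semicontinuous $\varphi$.
\end{corollary}

\begin{proof}
Let $(x,v)$ be a sliding pair for $U+c$, with $v\in\ri\Phi+c$. If $\Phi$ is a vertex, the pair is resolvable. Otherwise $v\in L+Z$ and $c\notin H$ imply $L+Z+\dir\Phi=\R^n$. So the vector from \eqref{expose} can be written as $\xi=\ell'+z+d$ with $\ell'\in L$, $z\in Z$ and $d\in\dir\Phi$. Then $\pi d=\xi-\ell'$, and $\la a_j,\pi d\ra<0$ for all idle $j$. Take for $V$ the vertices of $\Phi+c$, and take $w:=v+\eps d$ with small $\eps>0$.
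\end{proof}

\begin{corollary}\label{cor:slab}
Let $C$ have nonempty interior and let $g(x,u)=u$. The equality $\RR=\Rco$ holds for all compact $U$, all $x_0$ and all $T$ if and only if $C$ is $\R^n$, a half-space or a slab.
\end{corollary}

\begin{proof}
For these sets, $N(x)$ is $\{0\}$ or a ray generated by some $a$. Given a sliding pair, choose a finite $V\subset U$ with $v\in\ri\co V$. Idle indices occur only if $\la a,v\ra=0$, and then $\pi=\Id$. Either $\la a,u\ra=0$ for all $u\in V$, or $\la a,w\ra<0$ for some $w\in V$. So the pair is resolvable.

Any other $C$ has a face of codimension two. Near a relative interior point $x_0$ of this face, $C-x_0$ is the sum of $L(x_0)$ and a planar angle in $L(x_0)^\perp$. Let $b$ bisect this angle, let $e\perp b$ be a unit vector in its plane, and take $U:=\{\pm e\}$ and a small $T$. Then $x_0\in\Rco$.

Along any trajectory, $\la b,x-x_0\ra$ has derivative $-\la b,\nu\ra$, which is positive whenever $\nu\ne0$. So $x(T)=x_0$ forces $\nu=0$ and $\la b,x-x_0\ra=0$. The planar component of $x-x_0$ then vanishes, which gives $u=0\notin U$. Hence $x_0\notin\RR$.
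\end{proof}

\section{Examples}

The first example shows that both outcomes of the test in Theorem~\ref{thm:test} occur on open sets of data.

\begin{example}
Let $C=\{x\in\R^2\mid x_1\le0\}$, $Ax=(0,bx_1)$ with $b=\pm1$, and $U=\{\pm(1,-1)\}$. For these and all nearby data there is exactly one grazing mode, and it has $\Phi=W$. For the given data,
\[
\Pi x=(0,x_1+x_2),\qquad y_0=(-1,1),\qquad-\Pi a=(0,-1),\qquad\Pi Ay_0=(0,-b).
\]
So the mode is removable for data near $b=-1$ and is not removable for data near $b=1$. By Proposition~\ref{prop:gen} and Theorem~\ref{thm:test}, the bang-bang principle holds for generic data in the first neighborhood and fails for generic data in the second.

For $b=1$ the failure can be seen directly. We have $\frac{d}{dt}(x_1+x_2)=x_1-|\nu|\le0$. Starting from the origin, the supremum of $x_1(T)+x_2(T)$ is $0$, and only the relaxed control $u=0$ attains it.
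\end{example}

In contrast to the case $C=\R^n$, general position cannot be dropped, even under strict complementarity.

\begin{example}
Let $C=\{x\in\R^3\mid x_1\le0\}$, $Ax=(0,x_1,0)$, $U=\{\pm(1,0,1)\}$ and $x_0=0$. The relaxed control $(\frac12,0,\frac12)$ has $\kappa=0$ and endpoint $(0,0,T/2)$. An ordinary trajectory with $x_2(T)=0$ has $x_1=0$ throughout. This forces $u=(1,0,1)$ a.e., and so $x_3(T)=T$. Thus the conclusion of Theorem~\ref{thm:linear}(ii) fails.
\end{example}

The next example uses the quadrant and the cost of the last example of \cite{CMN}, with a nonconvex control set.

\begin{example}
Let $C=\R^2_-$, $g(x,u)=u$, $U=\{(c+1,c-1),(c-1,c+1)\}$, $x_0=0$ and $\varphi(x)=|x|^2/2$, where $0\le c<1$. The relaxed control $(c,c)$ holds the state at the origin, so the infimum is $0$. For $c=0$ it is not attained, by the argument of Corollary~\ref{cor:slab}.

For the set $\{\pm(1,-1)\}$, the exceptional set $H$ of Corollary~\ref{cor:generic} is the line spanned by $(1,-1)$. So the infimum is attained for every $c\in(0,1)$. However, each control value has a negative coordinate. A control that is constant near $T$ makes the corresponding coordinate of $x(T)$ negative. Hence every optimal control switches infinitely often, and none has bounded variation.
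\end{example}

Finally, we apply Theorem~\ref{thm:const} to a controlled version of the corridor model of crowd motion \cite{MV}.

\begin{example}
Let $C=\{x\in\R^n\mid x_{i+1}-x_i\ge2r,\ i=1,\dots,n-1\}$, $g(x,u)=u$ and $U=\prod_i\{0,s_i\}$. Each agent thus tries either to stand still or to move at its top speed $s_i>0$. We claim that $(C,U)$ is exact if $s_1,\dots,s_n$ are linearly independent over $\mathbb Q$.

Consider a sliding pair $(x,v)$. The active constraints group the agents into clusters, and the loaded ones group each cluster into blocks. The projection $\pi$ replaces each coordinate by its mean over its block. Since $\pi v\in L(x)$, all blocks of a cluster have the same mean of $v$. Let $V$ be the vertex set of the face of $W$ whose relative interior contains $v$. Call a block {\em rigid} if $v_i\in\{0,s_i\}$ for all its members.

Suppose that a cluster has two rigid blocks. By rational independence their common mean is $0$, so $v=0$ on the whole cluster. All $u\in V$ then agree with $v$ on this cluster and leave its idle indices undisturbed. In every other cluster at most one block is rigid. A small change of $v$ within $\co V$ therefore makes the block means strictly increasing along each of these clusters, and this gives the required point $w$.

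So all sliding pairs are resolvable. For such top speeds, stop-and-go controls reach, in the same time, every configuration that can be reached with intermediate speeds.
\end{example}

\end{document}
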